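# A Short Proof That Multi-Agent Path Finding For Large Agents Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-agent path finding for large agents (LA-MAPF), equal disks move one at a time along the edges of an undirected graph without overlapping. The graph is drawn in the plane with straight, possibly crossing, edges. Agafonov and Yakovlev proved that deciding whether such an instance has a solution is NP-hard. We give a short, self-contained proof of their theorem by a reduction from 3-SAT. All vertices lie on two parallel lines. Each clause has one agent, and one more agent must traverse a single edge. It can do so only when every clause agent has stepped aside to one of its literals, and complementary literals are too close to be occupied together. The proof works for every fixed rational radius, on graphs that are disjoint unions of stars with at most three edges and one agent each.

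## 1 Introduction

Multi-agent path finding (MAPF) [8] is the problem of bringing several agents from their start vertices to their goal vertices in a graph without collisions. When the agents are points and the graph is undirected, the existence of a solution can be decided in polynomial time [6].

Physical robots have bodies, so a robot can obstruct an edge that it is not using. MAPF for Large Agents, or LA-MAPF [7], models this by placing the graph in the plane and giving each agent a shape. Agafonov and Yakovlev [2] showed that the decision problem is then NP-hard, already for equal disks. Zhang, Kamiyama and Yoshiwatari [10] later showed that it is PSPACE-complete.

This paper gives a simpler proof of the NP-hardness theorem, in the model of [2]. Picture a straight road with one agent standing on it for each clause of a formula. Each of these agents has up to three parking places, one for each of its literals, and the places of complementary literals overlap. One further agent has to travel the whole road in a single move. At that moment all the others must be parked, and their positions satisfy the formula.

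Since one move tests all the clauses at once, nothing has to hold a truth assignment fixed over time. The reduction needs no agents for the variables, no locking mechanism and no wires.

## 2 Related works

**Complexity Of LA-MAPF.** The closest works are the two earlier hardness proofs, summarized in Table 1. In [2], variable agents store an assignment, and clause agents then test it one after another. A third family of agents keeps the assignment from changing between the tests. The proof in [10] starts from the PSPACE-completeness of a restricted sliding-token problem. It computes an orthogonal drawing of the token graph and simulates the tokens by gadgets joined with wires of agents. Its conclusion is stronger than the theorem considered here, and we do not reprove it.

*Table 1: Hardness proofs for LA-MAPF.*

| Publication | Source problem | Construction | Result |
|---|---|---|---|
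| Agafonov and Yakovlev [2] | 3-SAT | Variable, clause and blocking gadgets; twelve types of vertices | NP-hard |
| Zhang et al. [10] | Restricted Sliding Tokens | Orthogonal drawing; triangle gadgets and two types of wires | PSPACE-complete, even on plane graphs |
| This paper | 3-SAT | One star per clause and one extra edge | NP-hard |

**Ideas Used In The Reduction.** Lemma 1 below is Tovey's method for limiting the occurrences of variables [9]. Choosing mutually distant points, one from each of several sets, is the problem of distant representatives studied by Fiala, Kratochvíl and Proskurowski [4, 5]. Placing the three occurrences of a variable at consecutive integers is the known encoding of satisfiability in that problem. Agents that start at their goals and must step aside and return appear in [2]. A distinguished robot whose passage verifies a formula is also a familiar device; see, for example, [1]. Our contribution is to realize the choice of distant representatives in LA-MAPF with stars and a single extra edge.

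The only outside result that the proof relies on is the NP-completeness of 3-SAT [3].

## 3 Problem Statement

We use the model of [2]. The vertices of an undirected graph $G$ are distinct points of the plane with rational coordinates, and each edge is the straight segment between its endpoints. Edges may cross and may pass through other vertices, as they do in the construction of [2]. An agent can stop, or change edges, only at an endpoint of the edge that it is following.

The agents are disks of a common radius $r>0$. A *configuration* places their centers at distinct vertices. In a *transition*, one agent moves along one edge and all the others stand still. There are two kinds of conflict:

- A configuration has a *vertex conflict* if two centers are at distance less than $2r$.
- A transition has an *edge conflict* if the center of a stationary agent is at distance less than $2r$ from the traversed edge.

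Given start and goal configurations, LA-MAPF asks whether a conflict-free sequence of transitions leads from the first to the second. Such a sequence is a *solution*.

An edge contains its endpoints. So if the start configuration has no vertex conflict, it is enough to check a sequence for edge conflicts.

## 4 Reduction Of 3-SAT To LA-MAPF

We first put the formula into a convenient form.

**Lemma 1** (Tovey [9]). *A 3CNF formula can be converted in polynomial time into an equisatisfiable CNF formula in which every clause has at most three literals, and every variable has exactly three occurrences, not all of the same sign.*

*Proof.* For each variable $x$, with $d\ge 1$ occurrences, take new variables $y_1,\dots,y_d$. Replace $x$ by $y_t$ in its $t$-th occurrence, keeping the sign. Add the clauses $\neg y_t\vee y_{t+1}$ for $t=1,\dots,d$, where $y_{d+1}=y_1$. These clauses hold exactly when all the $y_t$ are equal, so the two formulas are equisatisfiable. Each $y_t$ occurs once in an old clause, and once with each sign in the added clauses. ∎

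Let $\varphi$ be a formula of this form, with variables $x_1,\dots,x_n$ and $m$ clauses. Set

$$2r=\tfrac43,\qquad H=4n+2m.$$

Every vertex will lie on the *lower line* $y=0$ or the *upper line* $y=H$, and will have its first coordinate in $[0,H]$.

### 4.1 Variables

Each occurrence of a literal gets its own *literal vertex* on the upper line. Of the three occurrences of $x_i$, the two with the same sign are placed at $(4i-1,H)$ and $(4i+1,H)$. The remaining one is placed at $(4i,H)$. Call two literal vertices *complementary* if one stands for $x_i$ and the other for $\neg x_i$, for some $i$. The coordinates give the following property.

> $(\ast)$ Two distinct literal vertices are at distance $1$ if they are complementary, and at distance at least $2$ otherwise.

### 4.2 Clauses

The $j$-th clause, for $j=1,\dots,m$, gets a *home* $h_j=(2j,0)$. We join $h_j$ by *clause edges* to the vertices of the occurrences in that clause. The clause also gets one agent $a_j$, whose start and goal are both $h_j$.

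**Lemma 2.** *Let $p$ be either endpoint of a clause edge $e$. Let $q$ be a point on the horizontal line through $p$ with $\|p-q\|\ge2$. Then the distance from $q$ to $e$ exceeds $2r$.*

*Proof.* The edge $e$ has vertical extent $H$ and horizontal extent at most $H$. It therefore makes an angle $\theta\in[45^\circ,90^\circ]$ with the horizontal. The distance from $q$ to the line containing $e$ is $\|p-q\|\sin\theta\ge\sqrt2>\tfrac43$. ∎

### 4.3 Sweeping

Finally, add the vertices $(0,0)$ and $(2m+2,0)$ and one edge between them, the *road*. One more agent, the *sweeper*, starts at $(0,0)$ and has goal $(2m+2,0)$. The road passes through every home, but in the graph it is a separate component. This completes the construction.

For example, take $\varphi=(x_1\vee x_2)\wedge(x_1\vee\neg x_2)\wedge(\neg x_1\vee x_2)$. Then $H=14$, the road joins $(0,0)$ to $(8,0)$, and the upper line is as follows.

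| First coordinate | 3 | 4 | 5 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|
| Literal | $x_1$ | $\neg x_1$ | $x_1$ | $x_2$ | $\neg x_2$ | $x_2$ |
| Joined to | $h_1$ | $h_3$ | $h_2$ | $h_1$ | $h_2$ | $h_3$ |

The agents $a_1,a_2,a_3$ can clear the road by moving to positions $3,5,9$. This corresponds to making both variables true.

## 5 Correctness of reduction

### 5.1 3-SAT to LA-MAPF

**Lemma 3.** *If $\varphi$ is satisfiable, then the constructed instance has a solution.*

*Proof.* Fix a satisfying assignment. For each $j$, choose an occurrence of a true literal in the $j$-th clause, and let $p_j$ be its vertex. The vertices $p_1,\dots,p_m$ are distinct and no two are complementary. By $(\ast)$, they are pairwise at distance at least $2$. Use the following plan.

1. For $j=1,\dots,m$, move $a_j$ from $h_j$ to $p_j$.
2. Move the sweeper along the road.
3. For $j=1,\dots,m$, move $a_j$ from $p_j$ back to $h_j$.

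The agents start at least $2$ apart, so only edge conflicts need checking. Suppose that $a_j$ is moving along $h_jp_j$. Every other agent is either on the lower line at distance at least $2$ from $h_j$, or on the upper line at distance at least $2$ from $p_j$. By Lemma 2, there is no conflict. When the sweeper moves, every other agent is at distance at least $H>2r$ from the road. ∎

### 5.2 LA-MAPF to 3-SAT

**Lemma 4.** *If the constructed instance has a solution, then $\varphi$ is satisfiable.*

*Proof.* The sweeper must traverse the road at least once. Consider the configuration just before it first does so. The agent $a_j$ never leaves its component, and it cannot be at $h_j$, because $h_j$ lies on the road. So $a_j$ is at the vertex of a literal of the $j$-th clause.

No two occupied literal vertices are complementary, since by $(\ast)$ they would be at distance $1<2r$. Hence some assignment makes all the occupied literals true. This assignment satisfies every clause. ∎

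## 6 On The Intractability Of LA-MAPF Problem

**Theorem 5.** *LA-MAPF, as defined in Section 3, is NP-hard. This holds for every fixed rational radius, even when each component of the graph is a star with at most three edges that contains exactly one agent.*

*Proof.* Given a 3CNF formula, apply Lemma 1 and then the construction of Section 4. The instance has $3n+m+2$ vertices, $3n+1$ edges and $m+1$ agents, and its coordinates are integers in $[0,H]$. It is therefore computed in polynomial time. Its components are the road and the $m$ clause stars, each with one agent.

By Lemmas 1, 3 and 4, the instance has a solution if and only if the given formula is satisfiable. Since 3-SAT is NP-complete, the theorem follows for $r=2/3$. For any other fixed rational radius $\rho>0$, multiply all coordinates by $3\rho/2$. ∎

## 7 Discussion

No two agents in our instances share a component. With point agents these instances would be trivial, so their hardness comes entirely from the agents' size.

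Simultaneous moves are left as future work in [2]. Lengthening the road handles the following version of them. In one *synchronous step*, any set of agents may move, each along one edge at constant speed, all starting and finishing together. A plan is conflict-free if the centers are pairwise at least $2r$ apart at every instant.

**Proposition 6.** *Theorem 5 also holds for plans made of synchronous steps.*

*Proof.* Move the far end of the road, which is the sweeper's goal, to $(2H^2,0)$. The plan of Lemma 3 is still a solution, by the same proof.

Conversely, take any solution and consider the first step in which the sweeper moves. The sweeper passes $h_j$ after a fraction $2j/(2H^2)\le 1/(2H)$ of that step. Every clause edge is shorter than $2H$. If $a_j$ had begun the step at $h_j$, it would at that instant be within distance $1<2r$ of $h_j$, which is a conflict. So every $a_j$ begins the step at a literal vertex, and $\varphi$ is satisfiable as in Lemma 4. The size bound and the scaling argument carry over. ∎

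## 8 Conclusions And Future Work

The NP-hardness of LA-MAPF follows from one star per clause and one edge whose traversal requires all the clause agents to step aside together. The argument uses crossing edges, which the model of [2] permits. Hardness without crossings is known from the longer construction of [10], and it would be interesting to find a proof for that case as short as the one given here.
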